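\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{conjecture}{Conjecture}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Plurality Committees of Every Size with Constant $\beta$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $V$ be a finite multiset of voters in a metric space $(X,d)$, where each voter judges a committee by the distance to its nearest member. We call a set $P\subseteq X$ of at most $k$ points a $\beta$-plurality committee if, against every set $Q\subseteq X$ of at most $k$ points, at least half of the voters satisfy $\beta\cdot d(P,v)\le d(Q,v)$. For $\beta=1$ this is a Condorcet committee. For $k=1$ it is a $\beta$-plurality point, which Filtser and Filtser showed to exist with constant $\beta$.

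We prove that a $\frac1{15}$-plurality committee exists for every $k$, in every metric space. More generally, we determine the worst-case value of the one-round discrete Voronoi game in which the first player has this constant advantage. Against $\ell=mk+s$ rival points, where $0\le s<k$, a suitable set of $k$ points keeps at least a $\frac{k}{2^m(k+s)}$ fraction of the voters. For all $k$ and $\ell$, no larger fraction can be guaranteed with any $\beta>0$, even on the real line. The same fractions are attained in polynomial time with $\beta=\frac1{28}$ from the distances between the voters, and with $\beta=\frac1{42}$ from the voters' rankings of one another. Finally, for $k=4$ and all $k\ge7$, there are instances with no $\beta$-plurality committee for any $\beta>\sqrt2-1$, whereas the optimal constant for $k=1$ is known to be $\frac12$.
\end{abstract}

\section{Introduction}
A community often has to choose several things at once, such as $k$ representatives or $k$ sites for public facilities. In the spatial model, the voters and the possible choices are points of a metric space, and a voter judges a committee by its closest member. A committee is stable under majority rule if no committee of the same size is preferred by more than half of the voters. Such a \emph{Condorcet committee} \cite{Fis81,Dar13} need not exist, even for $k=1$ and three voters in the plane.

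For $k=1$, Aronov, de Berg, Gudmundsson, and Horton \cite{ABGH21} recovered stability by giving the incumbent an advantage: its distances are multiplied by a factor $\beta\in(0,1]$. A point that retains half of the voters against every rival under this rule is a \emph{$\beta$-plurality point}. They showed that $\beta=\frac{\sqrt3}2$ is the optimal constant in the plane. Filtser and Filtser \cite{FF25} discovered that a constant advantage is enough in any geometry: $\beta=0.557$ works in Euclidean space of any dimension, and $\beta=\sqrt2-1$ works in every metric space. They also showed that $\frac12$ cannot be exceeded in general, and Cookson, Deltl, and Oh \cite{CDO26b} recently proved that $\frac12$ is attainable.

We ask whether a constant advantage also stabilizes committees of arbitrary size. Let $V$ be a multiset of $n\ge1$ voters in a metric space $(X,d)$. For nonempty finite sets $P,Q\subseteq X$, write $d(P,v)=\min_{p\in P}d(p,v)$. We say that $P$ \emph{keeps} the voter $v$ against $Q$ if $\beta\cdot d(P,v)\le d(Q,v)$, and otherwise that $Q$ \emph{wins} $v$. The share that $k$ points can always keep against $\ell$ points is
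\[
\Gamma^\beta_{(X,d)}(k,\ell):=\inf_V\ \max_{|P|\le k}\ \min_{|Q|\le\ell}\ \frac{|\{v\in V\mid \beta\cdot d(P,v)\le d(Q,v)\}|}{|V|}~.
\]
For $\beta=1$ this is the worst-case value of the \emph{one-round discrete Voronoi game}. Our question is whether a single $\beta>0$ gives $\Gamma^\beta_{(X,d)}(k,k)\ge\frac12$ for all $k$ and all $(X,d)$.

The closest known results concern a single rival point. They come from proportionally fair clustering \cite{CFLM19}, whose connection to $\beta$-plurality was found by Kellerhals and Peters \cite{KP26}. A set of at most $k$ points is in the \emph{$\frac1\beta$-Droop core} if no single point wins more than $\frac n{k+1}$ voters against it. Such a set always exists for $\beta=\frac12$ \cite{CDO26b}. By a union bound, it keeps a $1-\frac{\ell}{k+1}$ fraction of the voters against $\ell$ points. This argument needs $2\ell-1$ points to hold half of the voters, and for $\ell=k$ it guarantees only a $\frac1{k+1}$ fraction. Membership in the core implies nothing better. Indeed, take $k+1$ voters at pairwise distance $2$, and one more point $o$ at distance $1$ from each of them. The set $\{o\}$ is in the $1$-Droop core, yet $k$ points win $k$ voters against it, for every $\beta>0$. We know of no earlier result that gives a universal $\beta>0$ even for $k=\ell=2$.

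\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|l|l|}
\hline
\textbf{Sizes} & \textbf{Share} & \textbf{Lower bound} & \textbf{Upper bound} & \textbf{Ref}\\ \hline\hline
$k=\ell=1$ & $1/2$ & $1/2$ & $1/2$ & \cite{FF25,CDO26b}\\ \hline
all $k$, and $\ell=1$ & $k/(k+1)$ & $1/2$ & $1/2$ & \cite{CDO26b}\\ \hline
all $k=\ell$ & $1/2$ & $1/15$ & $\sqrt2-1$ & Theorems \ref{thm:main}, \ref{thm:beta}\\ \hline
all $k$ and $\ell$ & $\varphi(k,\ell)$ & $1/15$ & $\sqrt2-1$ & Theorems \ref{thm:main}, \ref{thm:beta}\\ \hline
\end{tabular}
\caption{Bounds on the largest $\beta$ that guarantees the stated share in all metric spaces, for all the sizes in the row. By Theorem~\ref{thm:line}, none of the shares can be increased.}
\label{tbl:results}
\end{table}

\paragraph{Our contribution.}
We answer the question affirmatively, and find the exact share for all $k$ and $\ell$. For integers $k,\ell\ge1$, let
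\begin{equation}\label{eq:phi}
\varphi(k,\ell):=\frac{k}{2^m(k+s)}~,\qquad\text{where } m=\lfloor \ell/k\rfloor \text{ and } s=\ell-mk~.
\end{equation}
Thus $\varphi(k,\ell)=\frac k{k+\ell}$ for $\ell\le k$, in particular $\varphi(k,k)=\frac12$, and every $k$ additional rival points halve the share. We prove that with $\beta=\frac1{15}$ the share $\varphi(k,\ell)$ can be kept in every metric space (Theorem~\ref{thm:main}). The committee consists of voters, and it does not depend on $\ell$. In any space that contains a line segment, no $\beta>0$ guarantees more (Theorem~\ref{thm:line}). Consequently, for $\beta\le\frac1{15}$ the Voronoi game has the same worst-case value on the line, in every normed space of positive dimension, and on every continuous graph with an edge.

We do not determine the best constant. We do show that it is at most $\sqrt2-1$, so committees need a strictly larger advantage than single points (Theorem~\ref{thm:beta}). With $\beta=\frac1{28}$, our committees can be computed in polynomial time from the distances between the voters (Theorem~\ref{thm:algorithm}). With $\beta=\frac1{42}$, it is enough that every voter ranks the voters by distance (Theorem~\ref{thm:ordinal}). Table~\ref{tbl:results} compares the existence results with earlier ones.

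A constant factor lost in distance can be absorbed into $\beta$, but we cannot afford any loss in the number of voters. Roughly speaking, we find a threshold $t$ such that no rival point wins more than $t$ voters, together with $k$ disjoint territories of at least $t$ voters each. No rival point wins voters in two territories, and each rival point that enters a territory can do no better than halve it. The threshold then cancels out of the count.

\paragraph{Related work.}
The outline of our algorithm is due to Mettu and Plaxton \cite{MP03}. To solve the online median problem, they repeatedly choose the most valuable ball far from the current centers, and descend through most valuable smaller balls to a new center. Their goal is a constant approximation to the sum of distances. We value a ball by its number of voters, which makes the descent resemble a heavy path in a tree \cite{ST83}, and our main task is the exact count against several rivals.

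The one-round discrete Voronoi game was introduced by Banik, Bhattacharya, and Das \cite{BBD13}, and it is a form of Hakimi's $(r|p)$-centroid problem \cite{Hak83}. For $\beta=1$, finding an optimal first move takes polynomial time on the line and is $\Sigma_2^P$-hard in the plane \cite{BKM19}. Bounds on the worst-case share in the plane, for $\ell=1$, appear in \cite{BCMS16,BW26}. On the line, Maharaj \cite{Mah26} studies how many points are needed to keep half of the voters against $\ell$ points, and shows that $2\ell-1$ suffice. With a constant advantage, our results show that $\ell$ points suffice in every metric space, and that fewer do not suffice on the line. The advantage itself corresponds to the multiplicative valence of Hollard and Rossignol \cite{HR08}.

Condorcet winning sets \cite{ELS15} are a different extension of Condorcet winners to committees, in which the rival is one candidate. Against one rival point, Kellerhals and Peters \cite{KP26} obtain $\beta=\sqrt5-2$ from rankings alone. Cookson, Deltl, and Oh \cite{CDO26a} show that $\beta=\frac12$ is not attainable if the voters' own locations may be excluded from the set of choices.

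\section{General Metric Spaces}\label{sec:general}
We regard voters at the same location as distinct elements of $V$, and we identify a set of voters with its set of locations when it is used as a committee. For $x\in X$ and $r\ge0$, let $B_V(x,r)=\{v\in V\mid d(x,v)\le r\}$.

\begin{definition}\label{def:committee}
A nonempty set $P\subseteq X$ of at most $k$ points is a \emph{$\beta$-plurality committee} of size $k$ if it keeps at least $\frac n2$ voters against every set of at most $k$ points of $X$.

Nonempty sets $P_1\subseteq P_2\subseteq\cdots$ with $|P_k|\le k$ form a \emph{$\beta$-plurality sequence} if, for all $k,\ell\ge1$, the set $P_k$ keeps at least $\varphi(k,\ell)\cdot n$ voters against every set of at most $\ell$ points of $X$.
\end{definition}

Adding a point to a committee never loses a voter, so a committee with fewer than $k$ points may be filled up arbitrarily.

\begin{theorem}\label{thm:main}
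Every finite multiset of voters, in every metric space, has a $\frac1{15}$-plurality sequence consisting of voters. In particular, it has a $\frac1{15}$-plurality committee of size $k$ for every $k$.
\end{theorem}

The proof uses the geometry only through two properties of balls. We state them abstractly, since Section~\ref{sec:ordinal} needs them in a setting without distances. Let $Y\supseteq V$ be a finite set whose elements are located in $X$. Except in Remark~2, we take $Y=V$.

\begin{definition}\label{def:cells}
A \emph{cell} $A$ is a triple of sets $K(A)\subseteq H(A)\subseteq G(A)\subseteq Y$, called its \emph{kernel}, \emph{hull}, and \emph{guard}, with $\emptyset\ne K(A)\subseteq V$. Its \emph{weight} is $w(A)=|K(A)|$. It is \emph{free} of a set $P\subseteq Y$ if $G(A)\cap P=\emptyset$.

A \emph{cell system} is a nonempty family of cells such that, for all cells $A,Z$ in the family,
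\begin{equation}\label{eq:nesting}
H(Z)\cap K(A)\neq\emptyset\qquad\Longrightarrow\qquad H(Z)\subseteq H(A)\quad\text{or}\quad H(A)\subseteq G(Z)~.
\end{equation}
The system is \emph{$\beta$-covering} if, for every nonempty $P\subseteq Y$ and every $q\in X$, the set
\[
W(P,q)=\{v\in V\mid d(q,v)<\beta\cdot d(P,v)\}
\]
is either empty or contained in the kernel of a cell that is free of $P$.
\end{definition}

Since $Y$ is finite, so is every cell system. Given a cell system, our algorithm starts with $P_0=\emptyset$. It performs the following round for $i=1,2,\dots$, as long as some cell is free of $P_{i-1}$. Ties are broken arbitrarily.
\begin{enumerate}
\item Let $A_{i,0}$ be a cell of maximum weight among the cells that are free of $P_{i-1}$.
\item For $j=0,1,\dots$, as long as there is a cell whose hull is properly contained in $H(A_{i,j})$, let $A_{i,j+1}$ be such a cell of maximum weight.
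\item Let $p_i$ be any element of the hull of the last cell, and set $P_i=P_{i-1}\cup\{p_i\}$.
\end{enumerate}
The hulls in a round strictly decrease, so the round has at most $|Y|$ steps, and all these hulls contain $p_i$. As $p_i\in G(A_{i,0})$, we have $p_i\notin P_{i-1}$. Hence the algorithm stops after $h$ rounds, where $1\le h\le|Y|$. For $k>h$ we set $P_k=P_h$.

\begin{lemma}\label{lem:count}
Run the algorithm on any cell system, and let $k,\ell\ge1$. If $\cZ$ is a family of at most $\ell$ cells that are free of $P_k$, then at least $\varphi(k,\ell)\cdot n$ voters lie outside $\bigcup_{Z\in\cZ}K(Z)$.
\end{lemma}

The voters won by $Q$ against $P_k$ are exactly those in $\bigcup_{q\in Q}W(P_k,q)$. The lemma therefore has the following consequence.

\begin{corollary}\label{cor:covering}
On a $\beta$-covering cell system, the algorithm produces a $\beta$-plurality sequence.
\end{corollary}

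We first deduce the theorem, and then return to the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For every $x\in X$ and every $r\in\{d(x,v)\mid v\in V\}$, let $A(x,r)$ be the cell with
\[
K=B_V(x,r)~,\qquad H=B_V(x,2r)~,\qquad G=B_V(x,14r)~.
\]
To verify \eqref{eq:nesting}, let $A=A(x,r)$ and $Z=A(x',r')$, and suppose that $H(Z)$ meets $K(A)$. Then $d(x,x')\le r+2r'$. If $H(A)\not\subseteq G(Z)$, take $y\in H(A)\setminus G(Z)$. We get
\[
14r'<d(x',y)\le d(x',x)+d(x,y)\le 3r+2r'~,
\]
so $4r'<r$. Every $u\in H(Z)$ now satisfies $d(x,u)\le d(x,x')+2r'\le r+4r'<2r$. Hence $H(Z)\subseteq H(A)$.

Next we show that the system is $\frac1{15}$-covering. Suppose that $W(P,q)\ne\emptyset$. Let $v$ be a voter of $W(P,q)$ farthest from $q$, and let $r=d(q,v)$. The kernel of $A(q,r)$ contains $W(P,q)$. Moreover, $15r<d(P,v)\le d(P,q)+r$. Thus $d(P,q)>14r$, and $A(q,r)$ is free of $P$. Corollary~\ref{cor:covering} completes the proof.
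\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
We may assume that $\cZ\ne\emptyset$. Then some cell is free of $P_k$, so the algorithm performed at least $k$ rounds. Set $t=w(A_{k,0})$. Every cell of $\cZ$ was available in the first step of round $k$, and $A_{k,0}$ was available in the first step of every earlier round. Therefore
\begin{equation}\label{eq:threshold}
w(Z)\le t\le w(A_{i,0})\qquad\text{for all } Z\in\cZ \text{ and } 1\le i\le k~.
\end{equation}
For $1\le i\le k$, let $j_i$ be the \emph{last} index with $w(A_{i,j_i})\ge t$. The \emph{territory} of $p_i$ is
\[
T_i=\bigcup_{j\ge j_i}K(A_{i,j})~.
\]
Note that $T_i\subseteq H(A_{i,0})$ and $|T_i|\ge t$. Call a voter \emph{safe} if it lies in no kernel of a cell of $\cZ$. Let $R$ be the number of safe voters, and let $R_i$ be the number of safe voters in $T_i$. Let $\cZ_i$ consist of the cells of $\cZ$ whose kernel meets $T_i$, and let $\ell_i=|\cZ_i|$. We use two claims, which are proved below.

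\begin{claim}\label{clm:disjoint}
The territories $T_1,\dots,T_k$ are pairwise disjoint, and so are the families $\cZ_1,\dots,\cZ_k$.
\end{claim}

\begin{claim}\label{clm:local}
For every $1\le i\le k$ and every integer $\mu\ge0$,
\[
\sum_{Z\in\cZ_i}w(Z)\le(2^\mu-1)R_i+(\ell_i-\mu)\,t~.
\]
\end{claim}

By Claim~\ref{clm:disjoint}, we have $\sum_iR_i\le R$, and at most $\ell-\sum_i\ell_i$ cells of $\cZ$ belong to no $\cZ_i$. Each of these cells has weight at most $t$. Summing Claim~\ref{clm:local} over $i$, we obtain for every integer $\mu\ge0$ that
\begin{equation}\label{eq:global}
n\le R+\sum_{Z\in\cZ}w(Z)\le 2^\mu R+(\ell-\mu k)\,t~.
\end{equation}
For $\ell=k$, the choice $\mu=1$ already gives $R\ge\frac n2$. In general, write $\ell=mk+s$ as in \eqref{eq:phi}. The choices $\mu=m$ and $\mu=m+1$ in \eqref{eq:global} give
\[
n\le 2^mR+st\qquad\text{and}\qquad n\le 2^{m+1}R-(k-s)\,t~.
\]
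Multiply the first inequality by $k-s$ and the second by $s$, and add them. The threshold cancels, leaving $kn\le 2^m(k+s)R$, as required.
\end{proof}

Both claims rest on the following property of a single round.

\begin{claim}\label{clm:descent}
Let $Z$ be any cell such that $p_i\notin G(Z)$ and $H(Z)$ meets $K(A_{i,j})$. Then $H(Z)\subsetneq H(A_{i,j})$, the cell $A_{i,j+1}$ exists, and $w(A_{i,j+1})\ge w(Z)$.
\end{claim}
\begin{proof}
Since $p_i\in H(A_{i,j})\setminus G(Z)$, condition \eqref{eq:nesting} gives $H(Z)\subseteq H(A_{i,j})$. The inclusion is proper, because $p_i\notin H(Z)$. So the round did not end at $A_{i,j}$, and $Z$ was one of the cells among which $A_{i,j+1}$ was chosen.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:disjoint}]
Let $i<i'\le k$. We first show that
\begin{equation}\label{eq:separated}
H(A_{i',0})\cap T_i=\emptyset~.
\end{equation}
Otherwise, $H(A_{i',0})$ meets $K(A_{i,j})$ for some $j\ge j_i$. The cell $A_{i',0}$ is free of $P_{i'-1}$, which contains $p_i$. By Claim~\ref{clm:descent} and \eqref{eq:threshold}, we get $w(A_{i,j+1})\ge w(A_{i',0})\ge t$. This contradicts the choice of $j_i$.

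Since $T_{i'}\subseteq H(A_{i',0})$, equation \eqref{eq:separated} gives $T_i\cap T_{i'}=\emptyset$. Now let $Z\in\cZ_{i'}$. Then $p_{i'}\notin G(Z)$, and $K(Z)$ meets some $K(A_{i',j})$. Claim~\ref{clm:descent} gives $K(Z)\subseteq H(Z)\subseteq H(A_{i',j})\subseteq H(A_{i',0})$. By \eqref{eq:separated}, we conclude that $Z\notin\cZ_i$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:local}]
Define the \emph{depth} of $Z\in\cZ_i$ as the largest $j\ge j_i$ for which $K(Z)$ meets $K(A_{i,j})$. List the cells of $\cZ_i$ as $Z_1,\dots,Z_{\ell_i}$, in nonincreasing order of depth, and set
\[
S_a=R_i+w(Z_1)+\dots+w(Z_a)\qquad\text{for } 0\le a\le\ell_i~.
\]
Our goal is to show that $S_{\ell_i}\le 2^\mu R_i+(\ell_i-\mu)\,t$.

Let $1\le a\le \ell_i$, and let $j$ be the depth of $Z_a$. By Claim~\ref{clm:descent}, the cell $A_{i,j+1}$ exists and has weight at least $w(Z_a)$. Its kernel is contained in $T_i$. A voter in this kernel is either safe, and so counted by $R_i$, or lies in the kernel of a cell of $\cZ_i$ of depth at least $j+1$. Such a cell precedes $Z_a$ in the list. Hence $w(Z_a)\le w(A_{i,j+1})\le S_{a-1}$, that is, $S_a\le 2S_{a-1}$. It follows that
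\[
S_a\le 2^aR_i\qquad\text{for } 0\le a\le \ell_i~.
\]
Also, every voter of $T_i$ is safe or lies in the kernel of a cell of $\cZ_i$, so $S_{\ell_i}\ge|T_i|\ge t$. There are two cases.
\begin{itemize}
\item If $\ell_i\ge\mu$, then by \eqref{eq:threshold} we have $S_{\ell_i}\le S_\mu+(\ell_i-\mu)\,t\le 2^\mu R_i+(\ell_i-\mu)\,t$.
\item If $\ell_i<\mu$, then $2^\mu R_i\ge 2^{\mu-\ell_i}S_{\ell_i}\ge(1+\mu-\ell_i)\,S_{\ell_i}\ge S_{\ell_i}+(\mu-\ell_i)\,t$.
\end{itemize}
In both cases we have the required bound.
\end{proof}

\noindent\textbf{Remark 1.}
In an ultrametric space no advantage is needed. Take the cells with $K=H=G=B_V(x,r)\neq\emptyset$. Intersecting balls are nested, so \eqref{eq:nesting} holds. If $d(q,v)<d(P,v)$, then the ultrametric inequality gives $d(q,v)<d(P,q)$, so the system is $1$-covering. Thus ultrametric spaces have exact Condorcet committees of every size.

\medskip\noindent\textbf{Remark 2.}
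The guarantee of Theorem~\ref{thm:main} also holds when both sides must choose from a finite nonempty set $C\subseteq X$, which need not contain the voters. Let $Y=V\cup C$, use only the cells $A(x,r)$ with $x\in C$, and take their hulls and guards to be balls in $Y$. Let $p_i$ be the center of the last cell of round $i$, which lies in its hull. The proof of \eqref{eq:nesting} is unchanged, and so is the proof of the covering property for $q\in C$. There are at most $|C|\cdot n$ cells, so the running time is polynomial in $|C|$ and $n$.

\medskip
We now show that the constant $\frac12$, which is optimal for single points, does not extend to committees. As in \cite{FF25}, the basic piece of the example is a circle with equally spaced voters.

\begin{theorem}\label{thm:beta}
Let $k=4$ or $k\ge7$. There are a finite metric space and a set of voters in it that have no $\beta$-plurality committee of size $k$, for any $\beta>\sqrt2-1$.
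\end{theorem}
\begin{proof}
Choose an integer $N$ with $\frac{2k}3<N<\frac{4k}5$. For $k=4$ take $N=3$, for $k=7$ take $N=5$, and for $k\ge8$ the interval has length greater than $1$. Let $x=1-\frac1{\sqrt2}$, so that
\begin{equation}\label{eq:x}
\frac{x}{1-x}=\frac{1-x}{2-x}=\sqrt2-1~.
\end{equation}
A \emph{ring} consists of the $15$ points $j-x,\,j,\,j+x$, for $j\in\{0,\pm1,\pm2\}$, on a circle of length $5$ with the arc metric. It has one voter at each of its five integer points. The space $X$ consists of $N$ rings, and points in different rings are at distance $10$. Thus $n=5N$.

Fix $\beta>\sqrt2-1$ and a nonempty set $P$ of at most $k$ points. Suppose that $a$ rings contain no point of $P$, and $b$ rings contain exactly one. Then $k\ge b+2(N-a-b)$, so $2a+b\ge 2N-k$.

In a ring with no point of $P$, any one point wins all five voters, as $\frac52<10\beta$. In a ring with exactly one point of $P$, we may assume by symmetry that this point is $-x$, $0$, or $x$. The voters $1$ and $2$ are then at distance at least $1-x$ and $2-x$ from $P$, respectively. By \eqref{eq:x}, the point $1+x$ wins both of them. Likewise, $-1-x$ wins the voters $-1$ and $-2$. We have found $a+2b$ points that win disjoint groups of voters: $a$ groups of five and $2b$ groups of two.
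\begin{itemize}
\item If $a+2b\ge k$, then any $k$ of these points win at least $2k>\frac{5N}2$ voters.
\item If $a+2b<k$, use all of these points. Place each of the other $k-a-2b$ points on a voter that is not in $P$ and has not been won yet, which wins that voter. If we run out of such voters, then at least $5N-k$ voters have been won. Otherwise, the number of voters won is at least
\[
5a+4b+(k-a-2b)=k+2(2a+b)\ge 4N-k~.
\]
Both numbers exceed $\frac{5N}2$, since $k<\frac{3N}2$.
\end{itemize}
In either case, $P$ keeps fewer than half of the voters.
\end{proof}

\section{Euclidean Space}\label{sec:euclidean}
One might expect a simpler geometry, or a larger advantage, to yield a share larger than $\varphi(k,\ell)$. Neither does, even in one dimension.

\begin{theorem}\label{thm:line}
Let $(X,d)$ be a metric space that contains an isometric copy of an interval of positive length, such as a Euclidean space of any positive dimension. For all $k,\ell\ge1$ and $\beta\in(0,1]$, we have $\Gamma^\beta_{(X,d)}(k,\ell)\le\varphi(k,\ell)$. Equality holds if $\beta\le\frac1{15}$.
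\end{theorem}
\begin{proof}
The equality follows from the upper bound and Theorem~\ref{thm:main}, since decreasing $\beta$ never loses a voter. For the upper bound, write $\ell=mk+s$ as in \eqref{eq:phi}, and let $M=\lceil 12/\beta\rceil$. After scaling the metric, we may assume that $X$ contains the interval $[0,(k+s)M^{m+1}]$. Place one voter at each of the points
\[
aM^{m+1}+\sum_{i=1}^mb_iM^i~,\qquad a\in\{0,\dots,k+s-1\},\quad b_1,\dots,b_m\in\{0,1\}~.
\]
There are $n=2^m(k+s)$ voters. We show that every set $P$ of at most $k$ points keeps at most $k$ of them against some set of at most $\ell$ points.

For $0\le h\le m$, a \emph{cluster of level $h$} consists of the $2^h$ voters with given values of $a,b_{h+1},\dots,b_m$. There are $k+s$ clusters of level $m$, and a cluster of level $h\ge1$ is the union of two clusters of level $h-1$, its \emph{children}. For a cluster $C$ of level $h$, let $q_C$ be its leftmost voter, and let $D_C$ be the closed ball in $X$ of radius $\frac13M^{h+1}$ around $q_C$. These balls have three properties.
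\begin{enumerate}
\item Balls of the same level are disjoint, since their centers are distinct multiples of $M^{h+1}$.
\item If $C'$ is a child of $C$, then $D_{C'}\subseteq D_C$, since $M^h+\frac13M^h\le\frac13M^{h+1}$.
\item If $D_C\cap P=\emptyset$, then $q_C$ wins every $v\in C$. Indeed, $d(q_C,v)<2M^h$, whereas $d(P,v)>(\frac M3-2)M^h\ge\frac2\beta M^h$.
\end{enumerate}
By the first two properties, the clusters whose ball contains a given point $p\in P$ form a chain under inclusion. Choose a voter from the smallest of them, if there is one. Extend the set of chosen voters to a set $U$ of exactly $k$ voters. Then every cluster $C$ disjoint from $U$ satisfies $D_C\cap P=\emptyset$.

It remains to partition $V\setminus U$ into at most $\ell$ clusters. Start with the $k+s$ clusters of level $m$, and remove the voters of $U$ one at a time. When we remove $u$, the current cluster $C$ containing it has some level $h\le m$, and $C\setminus\{u\}$ is a disjoint union of $h$ clusters, one of each level below $h$. We replace $C$ by these clusters. The final partition has at most $k+s+k(m-1)=\ell$ clusters. By the third property, their leftmost points win all of $V\setminus U$.
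\end{proof}

The cells in the proof of Theorem~\ref{thm:main} may be centered anywhere in $X$, and in high-dimensional Euclidean space there can be exponentially many of them. At the cost of a smaller constant, it is enough to center them at voters.

\begin{theorem}\label{thm:algorithm}
In every metric space, a $\frac1{28}$-plurality sequence can be computed from the pairwise distances between the voters, using a number of operations polynomial in $n$. In particular, in Euclidean space the running time is polynomial in $n$ and the dimension.
\end{theorem}
\begin{proof}
Use only the cells $A(v,d(v,u))$ with $u,v\in V$. There are at most $n^2$ of them, so the algorithm runs in polynomial time. They satisfy \eqref{eq:nesting}, as they belong to the cell system of Theorem~\ref{thm:main}. By Corollary~\ref{cor:covering}, it suffices to show that they are $\frac1{28}$-covering.

Suppose that $W=W(P,q)$ is nonempty. Let $v\in W$ be farthest from $q$, let $\rho=d(q,v)$, and let $r=\max_{u\in W}d(v,u)\le2\rho$. The kernel of $A(v,r)$ contains $W$, and this cell is free of $P$ because $d(P,v)>28\rho\ge14r$.
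\end{proof}

\section{Ordinal Preferences}\label{sec:ordinal}
In an election, distances are rarely known. Suppose that each voter only submits a ranking of all the voters, itself included. A placement of $V$ in a metric space is \emph{consistent} with the rankings if each ranking lists the voters in nondecreasing order of distance from its owner. The committee must be chosen from the rankings, while its rival may use any points of the unknown space.

\begin{theorem}\label{thm:ordinal}
There is a polynomial-time algorithm that, given only the voters' rankings of one another, outputs sets of voters that form a $\frac1{42}$-plurality sequence for every consistent placement in every metric space.
\end{theorem}
\begin{proof}
For a voter $y$ and a nonempty set $S\subseteq V$, let $\pi_y(S)$ be the shortest prefix of the ranking of $y$ that contains $S$. Set $E(S)=\bigcup_{y\in S}\pi_y(S)$. Then $S\subseteq E(S)$, and $S\subseteq S'$ implies $E(S)\subseteq E(S')$. For every nonempty prefix $K$ of a ranking, form the cell with kernel $K$ and with
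\[
H=E(K)~,\qquad G=\bigcup_{y\in H}E\bigl(\pi_y(H)\bigr)~.
\]
We have $K\subseteq H\subseteq G$. There are at most $n^2$ cells, and they can be computed from the rankings in polynomial time. By Corollary~\ref{cor:covering}, it suffices to show that they form a $\frac1{42}$-covering cell system for every consistent placement.

To verify \eqref{eq:nesting}, let $y\in H(Z)\cap K(A)$. The sets $\pi_y(H(Z))$ and $\pi_y(K(A))$ are prefixes of the same ranking, so one contains the other.
\begin{itemize}
\item If $\pi_y(H(Z))\subseteq\pi_y(K(A))$, then $H(Z)\subseteq\pi_y(K(A))\subseteq H(A)$, because $y\in K(A)$.
\item Otherwise $K(A)\subseteq\pi_y(H(Z))$. Then $H(A)=E(K(A))\subseteq E\bigl(\pi_y(H(Z))\bigr)\subseteq G(Z)$, because $y\in H(Z)$.
\end{itemize}

Now fix a consistent placement. The last voter in the prefix $\pi_y(S)$ belongs to $S$. Hence, if $S\subseteq B_V(x,r)$, then
\begin{equation}\label{eq:growth}
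\pi_y(S)\subseteq B_V(y,2r)\ \text{ for all } y\in S~,\qquad\text{and so}\qquad E(S)\subseteq B_V(x,3r)~.
\end{equation}
Suppose that $W=W(P,q)$ is nonempty. Let $v\in W$ be farthest from $q$, and let $\rho=d(q,v)$. Consider the cell with kernel $K=\pi_v(W)\supseteq W$. By \eqref{eq:growth}, we have $K\subseteq B_V(v,2\rho)$ and $H\subseteq B_V(v,6\rho)$. For $y\in H$, two more applications give $\pi_y(H)\subseteq B_V(y,12\rho)$ and $E(\pi_y(H))\subseteq B_V(y,36\rho)$. Therefore $G\subseteq B_V(v,42\rho)$. Since $d(P,v)>42\rho$, the cell is free of $P$.
\end{proof}

\section{Conclusion}
A constant advantage makes majority rule stable for committees of every size, and with that advantage the share that $k$ points can guarantee against $\ell$ points, over all metric spaces, is exactly $\varphi(k,\ell)$. Let $\beta^*_k$ be the supremum of the values $\beta$ for which every instance has a $\beta$-plurality committee of size $k$. It is known that $\beta^*_1=\frac12$, and we have shown that
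\[
\frac1{15}\le\inf_k\beta^*_k\le\sqrt2-1~.
\]
It remains to find this constant, as well as its analogues for the line and for Euclidean space.

Theorem~\ref{thm:ordinal} assumes that the voters rank one another, whereas Remark~2 allows a separate set of candidates but uses distances. Against a single rival point, neither restriction is needed \cite{KP26}. We expect the same against a rival committee.

\begin{conjecture}
There are a constant $\beta>0$ and a voting rule that, given $k$ and the voters' rankings of a finite set of candidates, selects at most $k$ candidates that keep at least half of the voters against any $k$ candidates, in every metric consistent with the rankings.
\end{conjecture}

{\small
\begin{thebibliography}{ABGH21}

\bibitem[ABGH21]{ABGH21}
B.~Aronov, M.~de Berg, J.~Gudmundsson, and M.~Horton.
On $\beta$-plurality points in spatial voting games.
\emph{ACM Transactions on Algorithms}, 17(3):24:1--24:21, 2021.

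\bibitem[BBD13]{BBD13}
A.~Banik, B.~B. Bhattacharya, and S.~Das.
Optimal strategies for the one-round discrete Voronoi game on a line.
\emph{Journal of Combinatorial Optimization}, 26(4):655--669, 2013.

\bibitem[BCMS16]{BCMS16}
A.~Banik, J.-L. De Carufel, A.~Maheshwari, and M.~Smid.
Discrete Voronoi games and $\epsilon$-nets, in two and three dimensions.
\emph{Computational Geometry}, 55:41--58, 2016.

\bibitem[BKM19]{BKM19}
M.~de Berg, S.~Kisfaludi-Bak, and M.~Mehr.
On one-round discrete Voronoi games.
In \emph{ISAAC}, 2019. arXiv:1902.09234.

\bibitem[BW26]{BW26}
M.~de Berg and G.~van Wordragen.
Improved bounds for discrete Voronoi games.
arXiv:2602.16518, 2026. Preliminary version in WADS 2023.

\bibitem[CDO26a]{CDO26a}
B.~Cookson, E.~Deltl, and Y.~Oh.
Improved lower bounds for proportionally fair clustering.
arXiv:2606.07285, 2026.

\bibitem[CDO26b]{CDO26b}
B.~Cookson, E.~Deltl, and Y.~Oh.
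Optimally selecting representative agents from a metric space.
arXiv:2608.29097, 2026.

\bibitem[CFLM19]{CFLM19}
X.~Chen, B.~Fain, L.~Lyu, and K.~Munagala.
Proportionally fair clustering.
In \emph{ICML}, pages 1032--1041, 2019.

\bibitem[Dar13]{Dar13}
A.~Darmann.
How hard is it to tell which is a Condorcet committee?
\emph{Mathematical Social Sciences}, 66(3):282--292, 2013.

\bibitem[ELS15]{ELS15}
E.~Elkind, J.~Lang, and A.~Saffidine.
Condorcet winning sets.
\emph{Social Choice and Welfare}, 44(3):493--517, 2015.

\bibitem[FF25]{FF25}
A.~Filtser and O.~Filtser.
Plurality in spatial voting games with constant $\beta$.
\emph{Discrete \& Computational Geometry}, 73(4):930--945, 2025. arXiv:2005.04799.

\bibitem[Fis81]{Fis81}
P.~C. Fishburn.
Majority committees.
\emph{Journal of Economic Theory}, 25(2):255--268, 1981.

\bibitem[Hak83]{Hak83}
S.~L. Hakimi.
On locating new facilities in a competitive environment.
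\emph{European Journal of Operational Research}, 12(1):29--35, 1983.

\bibitem[HR08]{HR08}
G.~Hollard and S.~Rossignol.
An alternative approach to valence advantage in spatial competition.
\emph{Journal of Public Economic Theory}, 10(3):441--454, 2008.

\bibitem[KP26]{KP26}
L.~Kellerhals and J.~Peters.
Proportional clustering, the $\beta$-plurality problem, and metric distortion.
\emph{Operations Research Letters}, 67:107460, 2026. arXiv:2502.10068.

\bibitem[Mah26]{Mah26}
T.~Maharaj.
The facility advantage in the one-round discrete Voronoi game on a line.
arXiv:2609.24936, 2026.

\bibitem[MP03]{MP03}
R.~R. Mettu and C.~G. Plaxton.
The online median problem.
\emph{SIAM Journal on Computing}, 32(3):816--832, 2003.

\bibitem[ST83]{ST83}
D.~D. Sleator and R.~E. Tarjan.
A data structure for dynamic trees.
\emph{Journal of Computer and System Sciences}, 26(3):362--391, 1983.

\end{thebibliography}
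}

\end{document}
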